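\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\itpar}[1]{\medskip\noindent\textit{#1}~~}

\title{On the VC Threshold for Union-Closedness\\ of Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Karbasi, Mehrotra, and Velegkas \cite{HKMV25} showed that language generation in the limit, unlike prediction, is not closed under finite unions. Their collections have infinite VC dimension. We determine the dimension at which the failure begins, and show that it is complete as soon as it begins. Every finite union of generatable collections of VC dimension one is generatable. In contrast, we construct infinitely many non-uniformly generatable collections, whose total union has VC dimension two, such that the best success probability of a randomized generator on the union of any $k$ of them is exactly $1/k$. So, already at dimension two, no way of combining $k$ generators beats picking one at random. We also give a counterexample with two collections whose VC dimensions are $1$ and $2$ and whose cardinalities are the bounding number $\fb$ and $\aleph_0$, and we prove that none of these four quantities can be lowered. Finally, PAC learnability cannot be replaced by online learnability: a collection with no infinite Littlestone tree can be added to any generatable collection without harm.
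\end{abstract}

\tableofcontents

\section{Introduction}

A language generator sees examples from an unknown language and must produce further members of it. It is never told when it is wrong. This lack of feedback obstructs a basic operation of learning theory: given several algorithms, one of which works, build a single algorithm that works. We ask how simple the underlying collections of languages can be while this operation remains impossible.

\paragraph{Language Generation in the Limit.}
In the model of Kleinberg and Mullainathan \cite{KM24}, an adversary lists the elements of an infinite language $K$ from a known collection $\cL$. After each element, the generator names a string. It succeeds if all but finitely many of its outputs are members of $K$ that have not yet been listed. Every countable collection is generatable in this sense \cite{KM24}. Li, Raman, and Tewari \cite{LRT25} considered arbitrary collections, introduced the stronger notions of uniform and non-uniform generation, and asked whether a union of two generatable collections is generatable.

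\paragraph{Our Main Questions.}
Hanneke, Karbasi, Mehrotra, and Velegkas \cite{HKMV25} answered this negatively, as did Bai, Panigrahi, and Zhang \cite{BPZ26}. The result of \cite{HKMV25} is offered as a contrast with prediction, where unions are harmless, and as a barrier to boosting generators. However, each collection in their counterexamples has infinite VC dimension. The contrast is therefore drawn on collections for which prediction is itself impossible.
\begin{itemize}
\item[$\triangleright$] \textbf{Q1.} \textit{Is generation closed under finite unions of PAC learnable collections? What about online learnable collections?}
\end{itemize}
Even without closure, small dimension might allow partial boosting. Running one of $k$ generators at random succeeds with probability $1/k$. One might hope for a guarantee that depends on the VC dimension of the union and not on $k$.
\begin{itemize}
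\item[$\triangleright$] \textbf{Q2.} \textit{When the union has small VC dimension, can many generators be merged into a few?}
\end{itemize}
Finally, \cite{HKMV25} give a ``minimal pair'': a uniformly generatable collection of size continuum and a countable collection whose union is not generatable. It is minimal in that the first cannot be made countable and the second cannot be made uniformly generatable.
\begin{itemize}
\item[$\triangleright$] \textbf{Q3.} \textit{What are the smallest possible dimensions and cardinalities of such a pair?}
\end{itemize}

\subsection{Our Contributions}

We answer all three questions with matching constructions and algorithms.
\begin{itemize}
\item[$\triangleright$] \textbf{No Boosting at VC Dimension Two.} We construct non-uniformly generatable collections $\cL_1,\cL_2,\dots$ whose union has VC dimension two. On the union of any $k$ of them, the optimal success probability is exactly $1/k$ (Theorem~\ref{thm:main}). This answers Q2 and the first half of Q1 negatively.
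\item[$\triangleright$] \textbf{An Optimal Minimal Pair.} Closure already fails for a chain of $\fb$ languages and a countable collection of regular languages, with a union of VC dimension two (Theorem~\ref{thm:pair}). Fewer than $\fb$ languages never suffice, and neither collection can be online learnable (Theorem~\ref{thm:restore}).
\item[$\triangleright$] \textbf{Closure at VC Dimension One.} A finite union of collections of VC dimension one is generatable exactly when it has no uncountable almost disjoint subfamily (Theorem~\ref{thm:vc1}). Closure under finite unions follows, so the threshold two is exact.
\end{itemize}

\noindent\textbf{Technical Novelty.}
The adversary of \cite{HKMV25} waits until the generator commits to a fixed infinite set, deletes the generator's guess from the target, and repeats. The ability to make these deletions independently is what makes the VC dimension infinite. We prove that this is unavoidable for constructions of their type, in which both collections can be generated without samples (Theorem~\ref{thm:restore}(a)). Our construction rests on three ideas.

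\itpar{Idea 1 (Deleting with a Threshold).}
We give each string a position on the real line. After every deletion, the adversary lures the generator into a \emph{new} infinite block of strings with increasing positions. One threshold then deletes the entire unseen part of the block. As the blocks lie in nested intervals, a single real number records infinitely many deletions.

\itpar{Idea 2 (Nesting at No Cost in Dimension).}
To set $k$ generators against one another, we place a copy of the whole construction inside each block. A language that is not built on a given block meets it in an initial segment. Because of this, any shattered triple lies inside a single block, and an infinite descent shows that there is none.

\itpar{Idea 3 (Disjoint Success Events).}
Pairwise conflicts alone only bound the success probability by $1/2$. We find $k$ languages and one finite input sequence along which all $\binom k2$ conflicts occur. This yields $k$ disjoint events, each almost as likely as success.

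\subsection{Related Work}

\noindent\textbf{Unions of Generatable Collections.}
Finite unions of uniformly generatable collections are generatable, while countable unions need not be \cite{LRT25}. The closest works to ours are the two-collection counterexamples of \cite{HKMV25,BPZ26}, and our adversary keeps their pattern of waiting and then deleting. The union theorems of \cite{HKMV25} concern deterministic generators. Their randomized lower bound is for the collection of all infinite sets. Panigrahi, Wei, and Zhang \cite{PWZ26b} restore closure, even under countable unions, by requiring examples to arrive in a fixed order. We leave the adversary unrestricted and restrict the collections.

\smallskip
\noindent\textbf{Generation and Prediction.}
Generatability and PAC learnability are incomparable \cite{LRT25}. For instance, the branches of a binary tree form a non-generatable collection of VC dimension one; a version of it appears in \cite[Theorem 1.1]{PWZ26a}. That example does not bear on Q1, because it is not even a countable union of generatable collections (Lemma~\ref{lem:cores}). Li, Han, Jiang, and Gao \cite{LHJG26} characterize generatability by finite witnesses, which we use in our positive results. They also show that finite traces do not determine generatability. Our results say which bounds on such traces guarantee that generatability survives unions.

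\smallskip
\noindent\textbf{Inductive Inference and Set Theory.}
Lemma~\ref{lem:lock} is a probabilistic variant of the locking-sequence argument of Blum and Blum \cite{BB75}. Success probabilities $1/k$ and teams of $k$ learners are familiar from Pitt's work on identification \cite{Pit89}. The role of $\fb$ parallels Rothberger's use of unbounded families to show that the union of a $\lambda$-set and a countable set need not be a $\lambda$-set \cite{Rot39}.

\section{Preliminaries}

\paragraph{Notation.}
We identify the set of strings with $\N=\{1,2,\dots\}$ and write $[h]=\{1,\dots,h\}$. A \emph{language} is an infinite subset of $\N$, and a \emph{collection} is a set of languages. An \emph{enumeration} of $K$ lists each element of $K$ exactly once, and $S_t$ is the set of its first $t$ entries. Input sequences $\sigma,\rho,\tau$ are finite and have no repeated entries. In set operations we identify them with their sets of entries, and $\max\emptyset=0$. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$, and $\sigma\sqsubset\tau$ if it is a proper prefix. A set $K$ \emph{almost contains} $P$ if $P\setminus K$ is finite. A family is \emph{almost disjoint} if distinct members have finite intersection.

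\paragraph{Language Generation in the Limit.}
A generator is any map $G$ from input sequences to $\N$. As in \cite{HKMV25}, it need not be computable.

\begin{definition}[Generation \cite{KM24,LRT25}]
$G$ is \emph{correct for $K$ on $\sigma$} if $G(\sigma)\in K\setminus\sigma$. It \emph{succeeds} on an enumeration of $K$ if it is correct for $K$ on all prefixes of length at least some $t^*$. A collection is \emph{generatable} if one generator succeeds on all enumerations of all its members. It is \emph{non-uniformly generatable} if $t^*$ can be chosen to depend only on $K$, and \emph{uniformly generatable} if $t^*$ can be chosen constant.
\end{definition}

Allowing repeated examples does not change generatability, since a generator can discard them. We call $\cL$ \emph{sample-free} if all its members almost contain one infinite set $P$. Listing $P$ then eventually produces only members of the target, whatever the input. All collections in the union theorems of \cite{HKMV25} are sample-free.

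\begin{definition}[Success Probability]
A \emph{randomized generator} is a random choice of a generator $G$ such that each $G(\sigma)$ is a random variable. It \emph{achieves $p$ on $\cL$} if, for every $K\in\cL$ and every fixed enumeration of $K$, it succeeds with probability at least $p$. Let $\suc(\cL)$ be the supremum of the achievable values of $p$.
\end{definition}

The adversary here does not see the generator's outputs, which only strengthens our lower bounds. Choosing a generator uniformly at random shows that
\begin{equation}\label{eq:trivial}
\suc(\cL)\ge 1/k\quad\text{whenever $\cL$ is a union of $k$ generatable collections.}
\end{equation}

\paragraph{Measures of Size.}
A family of sets \emph{shatters} a finite set $T$ if every subset of $T$ is the intersection of $T$ with a member. Its \emph{VC dimension} is the supremum of the sizes of shattered sets. An \emph{infinite Littlestone tree} for $\cL$ assigns a point $x_w$ to each finite binary string $w$ so that, for every string $y_1\dots y_n$, some $K\in\cL$ satisfies $x_{y_1\dots y_{i-1}}\in K\iff y_i=1$ for all $i\le n$. Finite VC dimension characterizes PAC learnability. The absence of an infinite Littlestone tree characterizes online prediction with finitely many mistakes \cite{BHM21}, and is implied by finite Littlestone dimension.

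The \emph{closure} $\overline{\cL}$ consists of the sets $A\subseteq\N$ such that, for each $h$, some $K\in\cL$ has $K\cap[h]=A\cap[h]$. It is the closure of $\cL$ in $\{0,1\}^\N$, and it shatters the same finite sets as $\cL$.

A family $\cF\subseteq\N^\N$ is \emph{bounded} if there is a function $g$ such that each $f\in\cF$ has $f(n)\le g(n)$ for all but finitely many $n$. The \emph{bounding number} $\fb$ is the least cardinality of an unbounded family. We have $\aleph_1\le\fb\le2^{\aleph_0}$, and each of $\aleph_1=\fb<2^{\aleph_0}$ and $\aleph_1<\fb$ is consistent relative to ZFC \cite{Bla10}.

\paragraph{Known Results.}
Our lower bounds use no outside results. The positive results use the generatability of countable collections \cite{KM24} and the following two facts.

\begin{fact}[{\cite[Theorem 2.3]{LHJG26}}]\label{fact:witness}
A collection $\cL$ is generatable if and only if one can assign a finite set $T(K)\subseteq K$ to each $K\in\cL$ with the following property. Call $K$ \emph{active} at a finite set $S$ if $T(K)\subseteq S\subseteq K$. Whenever some language is active at $S$, the intersection of all languages active at $S$ is infinite.
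\end{fact}

\begin{fact}[Rosenthal's dichotomy \cite{Ros74}]\label{fact:ros}
Let $\cM$ be a family of subsets of $\N$. Every infinite $P\subseteq\N$ has an infinite subset $P'$ such that either $\cM$ shatters all finite subsets of $P'$, or every member of $\cM$ that meets $P'$ in an infinite set almost contains $P'$.
\end{fact}

Fact~\ref{fact:ros} is the statement that a sequence of sets has an independent or a convergent subsequence, applied to the sets $\{A\in\cM:x\in A\}$ for $x\in P$.

\section{Our Results and Technical Overview}

\subsection{No Boosting at VC Dimension Two}

Our main result is that the trivial bound \eqref{eq:trivial} is tight for every $k$ inside one collection of VC dimension two.

\begin{theorem}\label{thm:main}
There are non-uniformly generatable collections $\cL_1,\cL_2,\dots$ such that $\bigcup_k\cL_k$ has VC dimension at most two and, for every finite non-empty $I\subseteq\N$,
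\[
\suc\Bigl(\bigcup_{k\in I}\cL_k\Bigr)=\frac1{|I|}.
\]
\end{theorem}

In particular, no two of these collections have a generatable union. By \eqref{eq:trivial}, the union of $k$ of them cannot be covered by $k-1$ generatable collections, however the languages are regrouped. The full union has $\suc=0$.

\subsection{An Optimal Minimal Pair}

A \emph{chain} is a collection that is linearly ordered by inclusion. Its VC dimension is at most one.

\begin{theorem}\label{thm:pair}
There are collections $\cC$ and $\cD$ such that $\cC\cup\cD$ has VC dimension at most two, $\suc(\cC\cup\cD)=1/2$, and
\begin{itemize}
\item[$\triangleright$] $\cC$ is a chain of at most $\fb$ languages with infinite intersection, so it is uniformly generatable and sample-free;
\item[$\triangleright$] $\cD$ is countable and non-uniformly generatable, and each of its members is the union of a finite set and an arithmetic progression.
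\end{itemize}
\end{theorem}

\subsection{Conditions That Restore Union-Closedness}

The next two theorems show that these examples cannot be simplified.

\begin{theorem}\label{thm:restore}
Let $\cL$ and $\cL'$ be generatable. Then $\cL\cup\cL'$ is generatable in each of the following cases:
\begin{itemize}
\item[(a)] both collections are sample-free and $\cL$ has finite VC dimension;
\item[(b)] $\cL$ has no infinite Littlestone tree;
\item[(c)] $|\cL\cup\cL'|<\fb$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:vc1}
Let $\cL$ be a finite union of collections of VC dimension at most one. The following are equivalent:
\begin{itemize}
\item[(i)] $\cL$ is generatable;
\item[(ii)] $\cL$ is a union of countably many generatable collections;
\item[(iii)] $\cL$ has no uncountable almost disjoint subfamily.
\end{itemize}
In particular, a finite union of generatable collections of VC dimension at most one is generatable.
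\end{theorem}

Thus, in every counterexample to union-closedness, one collection has VC dimension at least two, one has at least $\fb$ members, and both have infinite Littlestone trees. The last property makes both infinite and of VC dimension at least one. Theorem~\ref{thm:pair} meets all these bounds at once, so each ``at most'' in Theorems~\ref{thm:main} and~\ref{thm:pair} is an equality. It also follows that the existence of a counterexample with $\aleph_1$ languages is independent of ZFC. Our pair gives up one feature of the pair in \cite{HKMV25}: its countable side is not sample-free. By Theorem~\ref{thm:restore}(a), this is forced.

\subsection{Technical Overview}

\paragraph{A First Attempt (which Fails).}
One might look for subcollections of small VC dimension inside the example of \cite{HKMV25}. There, one collection almost contains a set $P$ and the other almost contains a set $P'$. They consider the rule that generates from whichever of $P$ and $P'$ has supplied more examples, and show that it fails. Under finite VC dimension this rule can be repaired. After thinning $P$ and $P'$ by Fact~\ref{fact:ros}, any side that supplies infinitely many examples is almost contained in the target. So the adversary cannot keep returning to one fixed set.

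\paragraph{An Attempt (which Works).}
Give each $x\in\N$ a position $\pi(x)\in[0,1)$, and let the first collection consist of the cuts $\{x:\pi(x)\le r\}$. Infinitely many points sit at position $0$, so this collection is easy to generate. The other points are split into blocks. Positions increase along each block, and every interval contains whole blocks. A language of the second collection is a block together with the finitely many points that precede its first element in both value and position.

The adversary enumerates such a language until the generator guesses an unseen element of the block. It then confines $r$ to the gap between the seen and unseen parts of the block, which makes the guess wrong. Inside this gap it finds a new block whose language contains everything shown so far, and it repeats. In the limit it has enumerated a cut.

\paragraph{From Two Collections to Many.}
A language of level $k$ descends through $k-1$ nested blocks and then takes a cut. Suppose that a generator succeeds with probability $p$ on $m$ levels. Working inwards, we extend the input until the generator has settled on each level in turn. We then choose languages $K_1,\dots,K_m$, one per level, and a number $h$ such that
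\[
K_i\cap K_\ell=K_\ell\cap[h]\qquad\text{for all }i<\ell.
\]
Working outwards, we complete the input to $K_m\cap[h]$, then to $K_{m-1}\cap[h]$, and so on. When the input is $K_\ell\cap[h]$, no output is correct for both $K_\ell$ and an earlier $K_i$. This gives $mp\le1$.

\section{Proofs}

\subsection{The Construction}

For $n\ge0$ let $b_n(j)=2^n(2j-1)$ and $B_n=b_n(\N)$. The \emph{blocks} $B_n$ partition $\N$, and $\min B_n=2^n$. List the non-empty open subintervals of $(0,1)$ with rational endpoints as $V_1,V_2,\dots$. Fix $\pi\colon\N\to[0,1)$ such that $\pi=0$ on $B_0$ and, for each $n\ge1$, $\pi$ is strictly increasing on $B_n$ with values in $V_n$. For $r\in(0,1]$, $n\ge1$ and $A\subseteq\N$, define
\[
C_r=\{x:\pi(x)\le r\},\qquad
J_n=\{x<2^n:\pi(x)\le\pi(2^n)\},\qquad
\Phi_n(A)=J_n\cup b_n(A).
\]
Our collections are
\[
\cL_1=\{C_r:0<r\le1\},\qquad
\cL_{k+1}=\{\Phi_n(K):n\ge1,\ K\in\cL_k\},\qquad
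\cD=\{\Phi_n(\N):n\ge1\}.
\]
Every $C_r$ contains $B_0$. Since $C_1=\N$, we have $\cD\subseteq\cL_2$.

From now on, \emph{interval} means a non-empty open subinterval of $(0,1)$. Three properties follow directly from the definitions.
\begin{itemize}
\item[(P1)] Every interval contains $\pi(B_n)$ for infinitely many $n\ge1$.
\item[(P2)] Let $U$ be an interval and $F$ a finite set with $F\subseteq C_r$ for all $r\in U$. If $\pi(B_n)\subseteq U$ and $2^n>\max F$, then $F\subseteq J_n$. (Take $r=\pi(2^n)$.)
\item[(P3)] If $n\ge1$ and $\pi(b_n(j))<r<\pi(b_n(j+1))$, then $C_r\cap\Phi_n(\N)=\Phi_n([j])$.
\end{itemize}

A \emph{word} is a finite, possibly empty, sequence of positive integers. For a word $u=n_1\dots n_d$ put
\[
\Phi_u=\Phi_{n_1}\circ\dots\circ\Phi_{n_d},\qquad b_u=b_{n_1}\circ\dots\circ b_{n_d},\qquad J_u=\Phi_u(\emptyset).
\]
Then $\cL_k=\{\Phi_u(C_r):|u|=k-1,\ 0<r\le1\}$. The map $b_u$ is strictly increasing, so $b_u(x)\ge x$. Induction on $|u|$ gives
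\begin{equation}\label{eq:word}
\Phi_u(A)=J_u\cup b_u(A)\qquad\text{and}\qquad\max J_u<b_u(1).
\end{equation}
In particular, $\Phi_u$ preserves inclusions and intersections. For distinct words $u$ of equal length, the sets $b_u(\N)$ are disjoint.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:gen}
Each $\cL_k$ is non-uniformly generatable.
\end{lemma}

\begin{proof}
At most one word $u$ of length $k-1$ has $\max S_t\in b_u(\N)$. If there is one, output an unseen element of $b_u(B_0)$. Suppose that the target is $\Phi_u(C_r)$ and $t>|J_u|$. Then $\max S_t\in b_u(\N)$ by \eqref{eq:word}. As $B_0\subseteq C_r$, the output is correct.
\end{proof}

\begin{lemma}\label{lem:vc}
The collection $\bigcup_k\cL_k$ has VC dimension at most two.
\end{lemma}

\begin{proof}
A \emph{quadrant} is a set $\{x\in\N:x\le h,\ \pi(x)\le r\}$ with $h\in\{0,1,\dots,\infty\}$ and $r\in[0,1]$. Each $C_r$, each $J_n$, and each initial segment of $\N$ (including $\emptyset$ and $\N$) is a quadrant. Let
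\[
\cM=\{\Phi_u(Q):u\text{ a word},\ Q\text{ a quadrant}\}\supseteq\textstyle\bigcup_k\cL_k.
\]
Each member of $\cM$ is a quadrant or equals $\Phi_n(A)$ for some $n\ge1$ and $A\in\cM$. Suppose that $\cM$ shatters a three-element set $T$, and choose $T$ with $\max T$ as small as possible.

Write $x\prec y$ if $x<y$ and $\pi(x)\le\pi(y)$. Quadrants, including the sets $J_n$, are downward closed under $\prec$. Hence:
\begin{itemize}
\item[$(*)$] If $x\prec y$ and $M\in\cM$ contains $y$ but not $x$, then $y\in B_n$ for some $n\ge1$, and $M$ has the form $\Phi_n(A)$ for this $n$.
\end{itemize}

\itpar{Step 1: $T$ contains a $\prec$-comparable pair.}
Otherwise $T=\{x<y<z\}$ with $\pi(x)>\pi(y)>\pi(z)$. Take $M\in\cM$ with $M\cap T=\{x,z\}$. A quadrant that contains $x$ and $z$ contains $y$. So $M=\Phi_n(A)$ for some $n$ and $A$, and $x,z$ are not both in $J_n$. If $z\in J_n$, then $x<2^n$ and so $x\in J_n$ as well. Therefore $z\in B_n$. But every element of $J_n\cup B_n$ smaller than $z$ has position at most $\pi(z)$. This contradicts $\pi(x)>\pi(z)$.

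\itpar{Step 2: $T\subseteq B_n$ for some $n\ge1$.}
Rename the points so that $T=\{x,y,z\}$ and $x\prec y$. Some two members of $\cM$ meet $T$ in $\{y\}$ and $\{y,z\}$. By $(*)$, both have the form $\Phi_n(\cdot)$, where $y\in B_n$ and $n\ge1$. They agree outside $B_n$, so $z\in B_n$. Now $y$ and $z$ lie in one block and are therefore $\prec$-comparable. The same argument applied to this pair gives $x\in B_n$.

\itpar{Step 3: descent.}
We claim that $b_n^{-1}(M)\in\cM$ for all $M\in\cM$. If $M$ is a quadrant, then $b_n^{-1}(M)$ is an initial segment, because $b_n$ and $\pi\circ b_n$ are increasing. If $M=\Phi_{n'}(A)$ with $n'\ne n$, then $b_n^{-1}(M)=b_n^{-1}(J_{n'})$ is again an initial segment. If $M=\Phi_n(A)$ with $A\in\cM$, then $b_n^{-1}(M)=A$. This proves the claim, so $\cM$ shatters $b_n^{-1}(T)$. Since $b_n(j)>j$ for all $j$, this contradicts the choice of $T$.
\end{proof}

We turn to the success probability. Fix a randomized generator $G$. For $\sigma\sqsubseteq\tau$, let $\mathsf{Good}(K,\sigma,\tau)$ be the event that $G$ is correct for $K$ on every $\rho$ with $\sigma\sqsubset\rho\sqsubseteq\tau$.

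For a word $u$, a \emph{$u$-state} is a pair $(\sigma,U)$ of an input sequence and an interval such that $\sigma\subseteq\Phi_u(C_r)$ for all $r\in U$. A $u$-state $(\sigma',U')$ \emph{extends} it if $\sigma\sqsubseteq\sigma'$ and $U'\subseteq U$. The $u$-state $(\sigma,U)$ is \emph{$q$-locked} if
\[
\Pr\bigl[\mathsf{Good}(\Phi_u(C_r),\sigma,\tau)\bigr]\ge q
\]
for every $r\in U\setminus\pi(\N)$ and every $\tau\sqsupseteq\sigma$ with $\tau\subseteq\Phi_u(C_r)$.

\begin{lemma}\label{lem:lock}
If $G$ achieves $p$ on $\cL_{|u|+1}$ and $q<p$, then every $u$-state has a $q$-locked extension.
\end{lemma}

\begin{proof}
Suppose that $(\sigma_0,U_0)$ has none. We build successive extensions $(\sigma_j,U_j)$. Since $(\sigma_j,U_j)$ is not $q$-locked, there are $r\in U_j\setminus\pi(\N)$ and $\tau\sqsupseteq\sigma_j$ such that $K=\Phi_u(C_r)$ contains $\tau$ and $\Pr[\mathsf{Good}(K,\sigma_j,\tau)]<q$. For $h\in\N$, consider the event
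\[
\text{there is $\rho$ with $\sigma_j\sqsubset\rho\sqsubseteq\tau$ such that $G(\rho)\le h$ and $G(\rho)\notin K\setminus\rho$.}
\]
As $h$ grows, these events increase to the complement of $\mathsf{Good}(K,\sigma_j,\tau)$. Choose $h_j>\max\{j,\max\tau\}$ for which the event has probability greater than $1-q$, and call this event $E_j$.

The set $\Phi_u(A)\cap[h_j]$ depends only on $A\cap[h_j]$, and $r\notin\pi([h_j])$. So there is an interval $U_{j+1}\ni r$, with closure inside $U_j$, such that
\[
\Phi_u(C_{r'})\cap[h_j]=K\cap[h_j]\qquad\text{for all }r'\in U_{j+1}.
\]
Extend $\tau$ to a listing $\sigma_{j+1}$ of $K\cap[h_j]$. Then $(\sigma_{j+1},U_{j+1})$ is a $u$-state extending $(\sigma_j,U_j)$.

By compactness there is $r^*\in\bigcap_jU_j$. The language $K^*=\Phi_u(C_{r^*})\in\cL_{|u|+1}$ satisfies $K^*\cap[h_j]=\sigma_{j+1}$ for every $j$. Hence the $\sigma_j$ are prefixes of one enumeration of $K^*$, which depends only on the distribution of $G$. On $E_j$, the generator is incorrect for $K^*$ at some time in $(|\sigma_j|,|\sigma_{j+1}|]$. Therefore it fails on this enumeration with probability at least
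\[
\Pr[E_j\text{ for infinitely many }j]\ge\limsup_j\Pr[E_j]\ge1-q>1-p,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=\{k_1<\dots<k_m\}$. By Lemmas~\ref{lem:gen} and~\ref{lem:vc} and by \eqref{eq:trivial}, only the upper bound on the success probability remains. Suppose that $G$ achieves $p$ on $\bigcup_{k\in I}\cL_k$, and let $q<p$. We show that $mq\le1$.

\itpar{Phase 1: locking the levels.}
We construct words $u_i$ of length $k_i-1$ and $q$-locked $u_i$-states $(\sigma_i,U_i)$ with $\sigma_1\sqsubseteq\dots\sqsubseteq\sigma_m$. Choose $u_1$ arbitrarily, and apply Lemma~\ref{lem:lock} to the empty sequence and the interval $(0,1)$.

Suppose that $i<m$ and $(\sigma_i,U_i)$ is given. By (P1), choose $n_i$ with $\pi(B_{n_i})\subseteq U_i$ and $2^{n_i}>\max\sigma_i$. Let $v_i$ be the word $u_i$ followed by $n_i$. By \eqref{eq:word}, property (P2) applies to $F=b_{u_i}^{-1}(\sigma_i)$. Thus
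\[
\sigma_i\subseteq\Phi_{u_i}(F)\subseteq\Phi_{u_i}(J_{n_i})=J_{v_i}.
\]
Let $u_{i+1}$ be any word of length $k_{i+1}-1$ that starts with $v_i$. Every set $\Phi_{u_{i+1}}(A)$ contains $J_{v_i}$, so $(\sigma_i,(0,1))$ is a $u_{i+1}$-state. Lemma~\ref{lem:lock} provides $(\sigma_{i+1},U_{i+1})$.

\itpar{Phase 2: choosing the languages.}
Pick $r_m\in U_m\setminus\pi(\N)$ and put $K_m=\Phi_{u_m}(C_{r_m})$. Pick $h\in b_{u_m}(B_0)\subseteq K_m$ with $h>\max\sigma_m$. For $i<m$, the word $u_m$ starts with $v_i$, so $h=b_{v_i}(j_i)$ for some $j_i$. Choose $r_i\notin\pi(\N)$ with
\[
\pi(b_{n_i}(j_i))<r_i<\pi(b_{n_i}(j_i+1)),
\]
and put $K_i=\Phi_{u_i}(C_{r_i})$. Both bounds lie in $U_i$, so $r_i\in U_i$. Applying $\Phi_{u_i}$ to (P3) and using \eqref{eq:word},
\[
K_i\cap\Phi_{v_i}(\N)=\Phi_{v_i}([j_i])=\Phi_{v_i}(\N)\cap[h].
\]
For $\ell>i$, the word $u_\ell$ starts with $v_i$, so $K_\ell\subseteq\Phi_{v_i}(\N)$. Intersecting with $K_\ell$ gives
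\begin{equation}\label{eq:conflict}
K_i\cap K_\ell=K_\ell\cap[h]\qquad\text{for all }1\le i<\ell\le m.
\end{equation}

\itpar{Phase 3: disjoint events.}
By \eqref{eq:conflict} and the choice of $h$,
\[
\sigma_m\subsetneq K_m\cap[h]\subseteq K_{m-1}\cap[h]\subseteq\dots\subseteq K_1\cap[h].
\]
So there are listings $\tau_i$ of $K_i\cap[h]$ with
\[
\sigma_1\sqsubseteq\dots\sqsubseteq\sigma_m\sqsubset\tau_m\sqsubseteq\dots\sqsubseteq\tau_1.
\]
Since $(\sigma_i,U_i)$ is $q$-locked, the event $A_i=\mathsf{Good}(K_i,\sigma_i,\tau_i)$ has probability at least $q$. Let $i<\ell$. On $A_i\cap A_\ell$, the generator is correct on $\tau_\ell$ for both $K_i$ and $K_\ell$. This means $G(\tau_\ell)\in(K_i\cap K_\ell)\setminus\tau_\ell$, and that set is empty by \eqref{eq:conflict}. Thus $A_1,\dots,A_m$ are pairwise disjoint and $mq\le1$. Letting $q$ tend to $p$ gives $p\le1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

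We use the collection $\cD$ defined above and a subcollection $\cC\subseteq\cL_1$. Any such $\cC$ is a chain whose members contain $B_0$. By Lemmas~\ref{lem:gen} and~\ref{lem:vc} and by \eqref{eq:trivial}, the following statement suffices.

\begin{lemma}
There is $\cC\subseteq\cL_1$ with $|\cC|\le\fb$ and $\suc(\cC\cup\cD)\le1/2$.
\end{lemma}

\begin{proof}
We first build a tree of enumerations that does not depend on the generator. For each word $s$ we define an interval $U_s$, an index $n_s$ and an input sequence $\sigma_s$ such that
\[
\pi(B_{n_s})\subseteq U_s\qquad\text{and}\qquad\sigma_s\subseteq J_{n_s}.
\]
For the empty word take $(0,1)$, the index $1$ and the empty sequence. Given $s$ and $j\in\N$, define the data for the word $sj$ as follows.
\begin{itemize}
\item[$\triangleright$] Let $\sigma_{sj}$ be $\sigma_s$ followed by the remaining elements of $\Phi_{n_s}([j])$ in increasing order.
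\item[$\triangleright$] Let $U_{sj}$ be an interval that lies between $\pi(b_{n_s}(j))$ and $\pi(b_{n_s}(j+1))$ and contains none of $\pi(1),\dots,\pi(|s|+1)$. Its closure lies in $U_s$.
\item[$\triangleright$] By (P1), choose $n_{sj}$ with $\pi(B_{n_{sj}})\subseteq U_{sj}$ and $2^{n_{sj}}>\max\sigma_{sj}$. Note that $n_{sj}>n_s$.
\end{itemize}
By (P3),
\begin{equation}\label{eq:gap}
C_r\cap\Phi_{n_s}(\N)=\sigma_{sj}\qquad\text{for all }r\in U_{sj}.
\end{equation}
Hence (P2) gives $\sigma_{sj}\subseteq J_{n_{sj}}$, as required.

For $f\in\N^\N$, write $f|i$ for the word $f(1)\dots f(i)$, and choose $r_f\in\bigcap_iU_{f|i}$. We claim that the sequences $\sigma_{f|i}$ are prefixes of an enumeration of $C_{r_f}$. Their entries lie in $C_{r_f}$ by \eqref{eq:gap}. Conversely, let $x\in C_{r_f}$, and take $s=f|i$ with $i\ge x$ and $2^{n_s}>x$. We have $\pi(x)\le r_f\in U_s$ and $\pi(x)\notin U_s$, so $\pi(x)$ lies to the left of $U_s$. Thus $x\in J_{n_s}\subseteq\sigma_{f|(i+1)}$, proving the claim.

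Fix an unbounded family $\cF$ of size $\fb$ and let $\cC=\{C_{r_f}:f\in\cF\}$. Suppose that $G$ achieves $p$ on $\cC\cup\cD$, and let $q<p$. For each $s$, the sequences $\sigma_{s1}\sqsubset\sigma_{s2}\sqsubset\cdots$ are prefixes of an enumeration of $\Phi_{n_s}(\N)\in\cD$. So there is $g(s)\in\N$ with
\begin{equation}\label{eq:commit}
\Pr\bigl[G(\sigma_{sj})\in\Phi_{n_s}(\N)\setminus\sigma_{sj}\bigr]\ge q\qquad\text{for all }j>g(s).
\end{equation}
For a fixed $s$, the functions $f$ that start with $s$ and satisfy $f(i+1)\le g(f|i)$ for all $i\ge|s|$ are the branches of a finitely branching tree. They therefore form a bounded family. A countable union of bounded families is bounded. Hence some $f\in\cF$ has $f(i+1)>g(f|i)$ for infinitely many $i$.

For each such $i$, \eqref{eq:gap} and \eqref{eq:commit} give $\Pr[G(\sigma_{f|(i+1)})\notin C_{r_f}]\ge q$. With probability at least $q$, infinitely many of these events occur, and then $G$ fails on our enumeration of $C_{r_f}$. Thus $p\le1-q$. Letting $q$ tend to $p$ gives $p\le1/2$.
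\end{proof}

\subsection{Proof of Theorem~\ref{thm:restore}}

We need two lemmas. The first is an immediate consequence of Fact~\ref{fact:witness}.

\begin{lemma}\label{lem:cores}
If $\cL$ is a countable union of generatable collections, then there are infinite sets $Z_1,Z_2,\dots$ such that every $K\in\cL$ contains some $Z_n$.
\end{lemma}

\begin{proof}
It suffices to treat one generatable collection. Take witnesses as in Fact~\ref{fact:witness}. All languages with a given witness $S$ are active at $S$, so their intersection is infinite. There are countably many finite sets $S$.
\end{proof}

A \emph{score} is a map from finite sets to non-negative integers. For a non-empty collection $\cL$, define the score
\[
a_\cL(S)=\max\{h\le|S|:S\cap[h]=L\cap[h]\text{ for some }L\in\cL\}.
\]
Along an enumeration of $K$, for each $h$ we eventually have $S_t\cap[h]=K\cap[h]$. So $a_\cL(S_t)$ tends to infinity if $K\in\overline\cL$, and is bounded otherwise.

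\begin{lemma}\label{lem:select}
Let $G_1,\dots,G_m$ be generators and $s_1,\dots,s_m$ scores. Suppose that on every enumeration of every member of $\cL$, some $s_i(S_t)$ tends to infinity, and every $G_i$ for which $s_i(S_t)$ is unbounded succeeds. Then $\cL$ is generatable.
\end{lemma}

\begin{proof}
At each time, follow a generator with the largest score. Eventually no generator with a bounded score is followed. The finitely many others are all eventually correct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restore}]
We may assume that both collections are non-empty.

\itpar{Part (a).}
Let the members of $\cL$ and $\cL'$ almost contain the infinite sets $P_1$ and $P_2$, respectively. The closure $\overline\cL$ has finite VC dimension. By Fact~\ref{fact:ros}, we may shrink each $P_i$ so that a member of $\overline\cL$ that meets $P_i$ in an infinite set almost contains $P_i$. Let $G_i$ output the least element of $P_i$ above $\max S_t$. It succeeds whenever the target almost contains $P_i$. Use the scores
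\[
s_1(S)=\min\{a_\cL(S),|S\cap P_1|\},\qquad s_2(S)=|S\cap P_2|.
\]
Let the target be $K$. If $K\in\cL$ then $s_1(S_t)\to\infty$, and if $K\in\cL'$ then $s_2(S_t)\to\infty$. If $s_1(S_t)$ is unbounded, then $K\in\overline\cL$ and $K\cap P_1$ is infinite, so $G_1$ succeeds. If $s_2(S_t)$ is unbounded, then $K\cap P_2$ is infinite. Whether $K$ is in $\cL$ or in $\cL'$, it then almost contains $P_2$, so $G_2$ succeeds. Lemma~\ref{lem:select} applies.

\itpar{Part (b).}
First, $\overline\cL$ is countable. Otherwise this closed set has a non-empty perfect subset. Membership of a suitable point splits any non-empty perfect set into two non-empty perfect sets. Repeated splitting gives an infinite tree in which each finite path is realized by a member of $\overline\cL$, and hence by a member of $\cL$. This is an infinite Littlestone tree.

List the infinite members of $\overline\cL$ as $K_1,K_2,\dots$; the list may be finite. Let $T_0$ be a witness assignment for $\cL'$ from Fact~\ref{fact:witness}. We define witnesses for the collection $\{K_1,K_2,\dots\}\cup\cL'$, which contains $\cL\cup\cL'$.
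\begin{itemize}
\item[$\triangleright$] Let $T(K_n)\subseteq K_n$ be a finite set of size at least $n$. It includes $K_n\cap[n]$ and a point of $K_n\setminus K_i$ for each $i<n$ with $K_n\not\subseteq K_i$. (Apart from $K_n\cap[n]$, this is the assignment of \cite[Corollary 5.1]{LHJG26}.)
\item[$\triangleright$] For $L\in\cL'\setminus\overline\cL$, choose $h_L$ so that no member of $\overline\cL$ agrees with $L$ on $[h_L]$. Let $T(L)$ consist of $T_0(L)$, the set $L\cap[h_L]$, and a point of $L\setminus K_i$ for each $i<h_L$ with $L\not\subseteq K_i$.
\end{itemize}
Suppose that $L\in\cL'\setminus\overline\cL$ and $K_n$ are both active at $S$. If $n\ge h_L$, then $L\cap[h_L]\subseteq S\subseteq K_n$ and $K_n\cap[h_L]\subseteq S\subseteq L$, contrary to the choice of $h_L$. So $n<h_L$, and $T(L)\subseteq K_n$ forces $L\subseteq K_n$.

Now fix $S$ at which some language is active. If a member of $\cL'\setminus\overline\cL$ is active, then the active $K_n$ do not affect the intersection of the active languages. The remaining active languages are also active under $T_0$, so the intersection is infinite. Otherwise, only languages $K_n$ with $n\le|S|$ are active. The one with the largest index is contained in all the others, so the intersection is again infinite. Fact~\ref{fact:witness} applies.

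\itpar{Part (c).}
Take $Z_1,Z_2,\dots$ from Lemma~\ref{lem:cores} for $\cL\cup\cL'$. For each language $K$ in the union, let $d_K(n)=\min(Z_n\setminus K)$ if $Z_n\not\subseteq K$, and $d_K(n)=1$ otherwise. There are fewer than $\fb$ of these functions, so some $g$ eventually dominates each of them. Put $e_t(n)=\min(Z_n\setminus S_t)$, and call $n\le t$ \emph{eligible} at time $t$ if $e_t(n)>g(n)$. Output the largest value $e_t(n)$ among eligible $n$, or an arbitrary point if there is none.

Fix the target $K$. If $Z_n\not\subseteq K$, then $e_t(n)\le d_K(n)$ for all $t$. So only finitely many such $n$ are ever eligible, and their values have a common bound. Some $n$ has $Z_n\subseteq K$, and for it $e_t(n)\to\infty$. Hence the output is eventually always an unseen element of a set $Z_n\subseteq K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc1}}

\begin{proof}
Clearly (i) implies (ii). Lemma~\ref{lem:cores} shows that (ii) implies (iii), since two members of an almost disjoint family cannot contain the same $Z_n$. Assume (iii).

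We first reduce to one collection. Write $\cL=\cM_1\cup\dots\cup\cM_m$, where each $\cM_i$ is non-empty and has VC dimension at most one. Each $\cL\cap\overline{\cM_i}$ has VC dimension at most one and satisfies (iii). Given generators for these collections, Lemma~\ref{lem:select} with the scores $a_{\cM_i}$ yields a generator for $\cL$. So we may assume that $\cL$ itself has VC dimension at most one.

For $x\in\bigcup\cL$, let $\cl(x)$ be the intersection of all members of $\cL$ that contain $x$. Call $K\in\cL$ \emph{thin} if $\cl(x)$ is finite for every $x\in K$.

\itpar{Case 1: some thin $K,K'$ have both $K\cap K'$ and $K\setminus K'$ infinite.}
Suppose that $L\in\cL$ omits a point $x\in K\setminus K'$. Take any $z\in(K\cap K')\setminus\cl(x)$. The language $K$ contains both $x$ and $z$, and $K'$ contains $z$ but not $x$. Since $z\notin\cl(x)$, some language contains $x$ but not $z$. The pair $\{x,z\}$ is not shattered, so no language omits both points. Hence $z\in L$. As $\cl(x)$ is finite, $L$ almost contains $K\cap K'$.

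Thus each member of $\cL$ contains $K\setminus K'$ or almost contains $K\cap K'$. So $\cL$ is a union of two sample-free collections of finite VC dimension, and Theorem~\ref{thm:restore}(a) applies.

\itpar{Case 2: there is no such pair.}
Then any two thin languages have finite intersection or finite symmetric difference. Group the thin languages by finite symmetric difference. Each group is countable. One representative from each group gives an almost disjoint family, so by (iii) there are countably many groups. The thin languages therefore form a countable collection, which has a generator $G$ by \cite{KM24}.

If the sample contains a point $x$ with $\cl(x)$ infinite, output an unseen element of $\cl(x)$. This output is always correct. Otherwise follow $G$. A target that is not thin eventually reveals such a point. On a thin target we follow $G$ forever, and $G$ succeeds.
\end{proof}

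\section{Concluding Remarks}

The failure of union-closedness found in \cite{HKMV25} persists for PAC learnable collections. It is absent at VC dimension one and for online learnable collections, and at VC dimension two it is as severe as it can be. Our lower bounds force infinitely many mistakes, but they do not control how often these occur. It remains open whether bounded VC dimension allows generators to be combined when mistakes are tolerated at a limited rate, as in \cite{PWZ26a}.

\end{document}
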